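\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{convention}{Convention}
\newtheorem{remark}{Remark}

\title{Near-Optimal Data Propagation in Sensor Networks with Large Batteries,
Using Only the Battery Levels of Neighbours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a forwarding rule for wireless sensor networks in which a sensor consults only the
costs of its own links and the battery levels of itself and its neighbours. In \cite{PLR}, the
lifespan of a chain of slices is maximized by a centralized algorithm. Our rule applies to every
network in which each sensor has a path to the sink, with arbitrary link costs, paid by the
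sender, and unequal batteries. We prove that, in the limit of large batteries and for suitable
values of its single parameter,
(a) if the events have limiting frequencies, which the rule does not know, it reaches a fraction
$1-\epsilon$ of the lifespan of the best centralized strategy that knows all events in advance;
(b) for arbitrary events, it outlives every such strategy whose batteries are smaller by a factor
of order $\log^2(2NK)$. Here $N$ is the number of sensors and $K$ is the spread of the link
costs relative to the batteries. When every sensor has a link to the sink and the events are
independent and identically distributed, we also show that a randomized variant is near-optimal
with batteries of size polynomial in $N$, $K$ and $1/\epsilon$.
\end{abstract}

\section{Introduction}
In \cite{ENR}, a sensor network is divided into slices around a sink. A slice can slide a message
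to the next slice, which is cheap, or eject it to the sink, which is expensive, and the ejection
probabilities are chosen so that all sensors drain at the same speed. In \cite{LNR}, the sink
learns these probabilities without knowing the distribution of events. Leone, Powell and Rolim
\cite{PLR} compute the probabilities that maximize the lifespan, even when no balanced solution
exists. They sum up their algorithm by the advice that work should be left to a neighbour with
more energy, and they suggest using this advice as a distributed protocol. Jarry, Leone, Powell
and Rolim \cite{JLPR} study such a protocol. In their slice model they prove that a balanced
slide-or-eject strategy is optimal and give sufficient conditions for stability; for more
realistic networks they rely on simulation. The structures in which balanced flows are optimal
are studied further in \cite{JLNR}.

However, in a general network equalizing the batteries is the wrong goal. Suppose that a source
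can reach two identical relays with very large batteries, at costs $1$ and $C$. If it always
chooses the relay with more energy, it alternates between them and pays $(1+C)/2$ per message
instead of $1$. The general problem is a linear program \cite{CT}, and the methods known to
solve it use more than neighbouring battery levels. Some compute shortest paths to the sink under
weights that depend on the load \cite{AAFPW,GK}. Others exchange dual variables \cite{ML}, or
hold messages in queues and route by differences of backlog \cite{TE,SL,Neely}. This leaves open
whether the information used in the advice of \cite{PLR} is sufficient in general.

We show that it is, when batteries are large. Let $x_i$ be the fraction of its battery that sensor
$i$ has spent. Give the sensor the \emph{height} $e^{\eta x_i}$, where $\eta$ is a parameter, and
give the sink height $0$. The rule is to \emph{use the link that loses the most height per unit of
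energy}. It needs no queues, no routing tables, no positions and no knowledge of the traffic. In
the slice model it is the advice of \cite{PLR} with a small margin. Consider any network of $N$
sensors, each with a path to the sink, in which transmissions are paid for by the sender. Let $K$
be the ratio between the largest and the smallest fraction of a battery that one transmission can
use. We prove the following.
\begin{enumerate}
\item If the events have limiting frequencies, then in the limit of large batteries the rule
reaches at least a fraction $1-\ln(eNK\eta)/\eta$ of the optimal lifespan
(theorem \ref{th:steady}). The optimum is taken over all strategies, including centralized ones
that know the future. No balanced solution needs to exist.
\item For arbitrary events, $\eta\geq\ln(4NK)$ and large batteries, the rule outlives every
strategy whose batteries are smaller by a fixed factor exceeding $2\eta\ln(4\eta N)$
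(theorem \ref{th:arbitrary}).
\item If every sensor has a link to the sink and the events are independent and identically
distributed, then a randomized variant is near-optimal, with high probability, for batteries of an
explicit polynomial size (theorem \ref{th:finite}).
\end{enumerate}
To our knowledge, no rule that uses only this local information was known to be near-optimal for
general link costs.

The ingredients of the rule have precedents. Exponential functions of the load are used in
\cite{AAFPW,GK}, heights that grow as a battery drains in \cite{SS}, and the ratio of progress to
cost, for geographic progress, in \cite{Sto}. What differs is the role of the battery. The dual
linear program has two variables for each sensor: the price of its energy, and the price of
delivering a message from it. The methods of \cite{AAFPW,GK} read the first from the load, and
then need a global computation to find the second. We read the second from the load, and the first
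becomes a local slope. The usual potential argument then fails, because the price of a sensor's
energy depends on the batteries of other sensors. We replace it by a logarithmic inequality that
telescopes along the flow (lemma \ref{lem:key}).

\section{Model}
\label{sec:model}
We extend the model of \cite{PLR} to arbitrary links. A \emph{network} has sensors $1,\ldots,N$, a
\emph{sink} $0$, and a set of directed \emph{links} $(i,j)$ with $i\neq0$. Every sensor has a
directed path to the sink. Several sinks can be treated as one, if a message may be delivered to
any of them. We use the following parameters.
\begin{itemize}
\item $c_{ij}>0$ is the energy needed to send one message over the link $(i,j)$.
\item $Bb_i>0$ is the initial energy of sensor $i$. To speak of large batteries, we fix the $b_i$'s
and let $B$ grow.
\item $x_i$ is the \emph{level} of sensor $i$: the fraction of its initial energy spent so far.
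\item $a_{ij}=c_{ij}/b_i$. A transmission over $(i,j)$ adds $a_{ij}/B$ to $x_i$.
\item $a_{\min}$ and $a_{\max}$ are the extreme values of the $a_{ij}$'s, and $K=a_{\max}/a_{\min}$.
\end{itemize}
\begin{convention}
Energy is spent only on transmissions, and is charged to the sender.\footnote{As in \cite{PLR}, a
fixed price for handling a message, whether received or generated, can be added to the costs of a
sensor's links. Idle consumption and interference are not modelled.}
\end{convention}
The slice model has the links $(i,0)$, of cost $d_i^2$, and for $i\geq2$ the links $(i,i-1)$, of
cost $1$.

An \emph{event sequence} is an infinite sequence of sensors. Its $t$th term generates the $t$th
message, which must be brought to the sink before the next one is treated. We write $n_i(t)$ for
the number of messages generated by sensor $i$ among the first $t$.
\begin{definition}
An event sequence is \emph{steady}, with frequencies $g$, if $n(t)/t$ tends to $g$.
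\end{definition}
Independent events with a common distribution, and stationary ergodic events, are almost surely
steady.
\begin{definition}
The \emph{lifespan} of a strategy is the number of messages it delivers before it first calls for a
transmission that the sender cannot afford.
\end{definition}
We next bound the lifespan of every strategy. For $\gamma\in\mathbb R_{\geq0}^N$, a
\emph{$\gamma$-flow} is a family of numbers $f_{ij}\geq0$ on the links such that
$\sum_jf_{ij}-\sum_jf_{ji}=\gamma_i$ for every sensor $i$. For any numbers $u_0=0,u_1,\ldots,u_N$,
a $\gamma$-flow satisfies
\begin{equation}
\label{eq:parts}
\sum_{(i,j)}f_{ij}(u_i-u_j)=\sum_i\gamma_iu_i .
\end{equation}
Define
\[
\Lambda(\gamma)=\min\Big\{\max_i\sum_ja_{ij}f_{ij}\;:\;f\text{ is a $\gamma$-flow}\Big\}.
\]
Flows can be scaled and added, and paths can be removed from them. Hence $\Lambda$ is positively
homogeneous, subadditive and nondecreasing, and therefore continuous. Every message is sent at
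least once, so
\begin{equation}
\label{eq:lambdalow}
\Lambda(\gamma)\geq\frac{a_{\min}}{N}\sum_i\gamma_i .
\end{equation}
The transmissions that deliver the first $t$ messages form an $n(t)$-flow. Thus no strategy, even
one that knows the whole event sequence, has a lifespan greater than
\[
T^*_B=\max\{t\;:\;\Lambda(n(t))\leq B\}.
\]
For a steady sequence $\Lambda(n(t))/t$ tends to $\Lambda(g)$, and so
\begin{equation}
\label{eq:opt}
\lim_{B\to\infty}\frac{T_B^*}{B}=\frac1{\Lambda(g)}.
\end{equation}
The number $B/\Lambda(g)$ is the optimal lifespan computed from mean energy consumption. It is
the quantity maximized in \cite{PLR} and \cite{CT}.

\section{The Algorithm}
\label{sec:algorithm}
The algorithm is run by the sensor $i$ that holds the message. Its \emph{input} consists of the
costs $c_{ij}$ of the links leaving $i$, the levels of $i$ and of the sensors at the other ends of
these links, and a parameter $\eta>0$ common to all sensors. Its \emph{output} is one link.

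Define the \emph{heights} and the \emph{slopes} by
\begin{equation}
\label{eq:heights}
h_0=0,\qquad h_i=e^{\eta x_i}\quad(i\neq0),\qquad s_{ij}=\frac{h_i-h_j}{a_{ij}} .
\end{equation}
\begin{definition}
Under the \emph{steepest link rule}, sensor $i$ sends the message over a link $(i,j)$ of largest
slope. Ties are broken arbitrarily.
\end{definition}
The factor $b_ih_i$ is common to all slopes at $i$. So the sensor simply gives the score
$(1-e^{-\eta(x_i-x_j)})/c_{ij}$ to a neighbouring sensor $j$, gives the score $1/c_{i0}$ to the sink
if it has a link to it, and chooses the highest score.
\begin{remark}
In the slice model, a slice $i\geq2$ with $d_i>1$ prefers sliding to ejecting exactly when
\[
x_i-x_{i-1}>\frac1\eta\ln\frac{d_i^2}{d_i^2-1}.
\]
It hands over the message when the next slice has more energy left per sensor, by a small margin.
\end{remark}

\subsection{Special cases}
We complete the rule for sensors that have no link of positive slope. We then give the variant
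for which we can name a sufficient battery size.

\subsubsection{First Case: No Way Down}
A link to the sink always has positive slope. If every sensor has one, as in \cite{PLR}, then
messages move strictly downhill and reach the sink in at most $N$ hops. In other networks a sensor
may have no lower neighbour. It then spends the price of its cheapest link, keeps the message and
tries again. This raises its height, as in link reversal \cite{GB} and in the relabelling step of
\cite{GT}.
\begin{convention}
\label{conv:loop}
For the steepest link rule, every sensor $i$ has a loop $(i,i)$, whose cost is that of its
cheapest link.
\end{convention}
A loop has slope $0$, so this case is now covered by the rule itself. Loops change neither $K$ nor
$\Lambda$. The energy wasted on them is counted in our theorems.

\subsubsection{Second Case: Batteries of a Given Size}
The steepest link changes abruptly with the levels, and we analyse this rule only as $B$ tends to
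infinity. For explicit bounds we smooth the choice. Write $s^+=\max(s,0)$.
\begin{definition}
Suppose that every sensor has a link to the sink, and let $p\geq2$. Under the \emph{randomized
rule}, sensor $i$ chooses the link $(i,j)$ with probability proportional to
$(s_{ij}^+)^{p-1}/a_{ij}$.
\end{definition}

\section{Analysis}
\label{sec:analysis}
In this section we prove the three results stated in the introduction.
\begin{convention}
The network is fixed, and $T_B$ is the lifespan of the rule under discussion. Up to
remark \ref{rem:stale} this is the steepest link rule, and we set
\[
w_i=\max_js_{ij},\qquad W=\sum_iw_i .
\]
By convention \ref{conv:loop}, $w_i\geq0$.
\end{convention}
The first lemma is weak duality. It takes the place of the no win-win lemma of \cite{PLR}: if a
unit of load at sensor $i$ is priced $w_i$, no route delivers a message for less than the height of
its source.
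\begin{lemma}[No free descent]
\label{lem:dual}
Suppose that $w_i\geq0$ and $w_i\geq s_{ij}$ for every link $(i,j)$, and let $W=\sum_iw_i$. Then for
every $\gamma\geq0$,
\[
\sum_i\gamma_ih_i\leq\Lambda(\gamma)W\qquad\text{and}\qquad\max_ih_i\leq a_{\max}W .
\]
\end{lemma}
\begin{proof}
Every link satisfies $h_i-h_j\leq a_{ij}w_i$. For the first inequality, multiply by $f_{ij}$, where
$f$ is an optimal $\gamma$-flow, and use (\ref{eq:parts}). For the second, add these inequalities
along a simple path to the sink.
\end{proof}
So no battery is empty while $W$ is small, and our task is to bound the growth of $W$. When a
sensor transmits, the slopes of its own links increase, but the slopes of the links entering it
decrease. The next lemma accounts for this cancellation. One should think of $y_i$ as the speed at
which sensor $i$ drains, of $q_{ij}$ as the share of its energy that goes to the link $(i,j)$, and
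of $\mu$ as a reference speed.
\begin{lemma}[Telescoping]
\label{lem:key}
Let $f$ be a $\gamma$-flow, let $y_i=\sum_ja_{ij}f_{ij}$, and put $y_0=0$. Let $q_{ij}\geq0$ satisfy
\[
\sum_jq_{ij}=1,\qquad a_{ij}f_{ij}=y_iq_{ij},\qquad q_{ij}>0\ \Rightarrow\ h_i\geq h_j .
\]
For $\mu>0$, put $D_{ij}=h_i(y_i-\mu)-h_j(y_j-\mu)$. Then
\[
\sum_{(i,j)}\frac{q_{ij}}{a_{ij}}D_{ij}\;\leq\;\sum_{i:\,\gamma_i>0}\gamma_ih_i\ln\frac{y_i}{\mu}.
\]
\end{lemma}
\begin{proof}
A sensor with $y_i=0$ sends nothing, so it receives nothing and has $\gamma_i=0$. Define
$u_i=h_i\ln(y_i/\mu)$ if $y_i>0$, and $u_i=0$ otherwise. We show that every link satisfies
\begin{equation}
\label{eq:link}
\frac{q_{ij}}{a_{ij}}D_{ij}\leq f_{ij}(u_i-u_j).
\end{equation}
The lemma then follows from (\ref{eq:parts}).

If $q_{ij}=0$, both sides vanish. Suppose that $q_{ij}>0$, so that $h_i\geq h_j\geq0$, and write
\[
D_{ij}=(h_i-h_j)(y_i-\mu)+h_j(y_i-y_j).
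\]
If $y_i=0$, then $D_{ij}\leq0$ and $f_{ij}=0$, which gives (\ref{eq:link}). If $y_i>0$, then
$q_{ij}/a_{ij}=f_{ij}/y_i$ and $f_{ij}>0$. When $j$ is a sensor, it follows that $y_j>0$. Using
$1-1/z\leq\ln z$ twice,
\begin{align*}
\frac{D_{ij}}{y_i}&=(h_i-h_j)\Big(1-\frac\mu{y_i}\Big)+h_j\Big(1-\frac{y_j}{y_i}\Big)\\
&\leq(h_i-h_j)\ln\frac{y_i}\mu+h_j\ln\frac{y_i}{y_j}\;=\;u_i-u_j .
\end{align*}
When $j$ is the sink, $D_{i0}/y_i=h_i(1-\mu/y_i)\leq u_i$. This proves (\ref{eq:link}).
\end{proof}
We apply this lemma to a fluid limit of the process, a standard tool for queueing networks
\cite{Dai}. We measure time in transmissions, so that we need no bound on the length of a route.
\begin{lemma}[Large batteries]
\label{lem:limit}
Let $B$ tend to infinity along a sequence, and choose an event sequence for each $B$. After passing
to a subsequence, there are $\tau_*>0$ and nondecreasing Lipschitz functions $F_{ij}$ and $\nu_i$ on
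$[0,\tau_*]$, vanishing at $0$, with the following properties. Put $x_i=\sum_ja_{ij}F_{ij}$, and
define $h_i$, $s_{ij}$, $w_i$ and $W$ from these levels.
\begin{enumerate}
\item[(i)] $F(\tau)$ is a $\nu(\tau)$-flow for every $\tau$.
\item[(ii)] $\max_ix_i(\tau_*)=1$ and $\nu(\tau_*)=\lim n(T_B)/B$.
\item[(iii)] If $s_{ij}(\tau)<w_i(\tau)$, then $F_{ij}$ is constant in a neighbourhood of $\tau$.
\item[(iv)] If the same steady sequence, with frequencies $g$, is used for all $B$, then
$\nu(\tau)=t(\tau)g$, where $t=\sum_i\nu_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M_B$ be the number of transmissions made before the rule stops. At that moment all levels are
at most $1$ and one of them exceeds $1-a_{\max}/B$. Hence
$B/a_{\max}-1\leq M_B\leq NB/a_{\min}$. For $0\leq m\leq M_B$, let $BF^B_{ij}(m/B)$ be the number of
uses of $(i,j)$ among the first $m$ transmissions. Let $B\nu_i^B(m/B)$ be the number of messages
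generated by $i$ that these transmissions deliver. Interpolate linearly, and extend the functions as
constants up to $N/a_{\min}$. They are nondecreasing and $1$-Lipschitz. By the Arzel\`a--Ascoli
theorem, along a subsequence they converge uniformly and $M_B/B$ tends to some $\tau_*>0$.

At most one message is in transit, so the flow equations hold up to $1/B$. This gives (i).
Property (ii) follows from the description of the final state. If $s_{ij}(\tau)<w_i(\tau)$, then
by continuity another link at $i$ is steeper than $(i,j)$, by a fixed amount, on a neighbourhood of
$\tau$. The levels converge uniformly, so for large $B$ the rule never chooses $(i,j)$ in that
neighbourhood. This gives (iii). Finally, $T_B\leq M_B=O(B)$, and for a steady sequence
$\max_{k\leq T_B}|n_i(k)-g_ik|=o(B)$. This gives (iv).
\end{proof}
All sensors start at height $1$, and one of them ends at height $e^\eta$. With lemma \ref{lem:dual},
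this shows that
\begin{equation}
\label{eq:ends}
W(0)\leq\frac N{a_{\min}},\qquad W(\tau_*)\geq\frac{e^\eta}{a_{\max}} .
\end{equation}
\begin{corollary}
\label{cor:growth}
In the limit given by lemma \ref{lem:limit}, for almost every $\tau$ and all $\mu>0$,
\begin{equation}
\label{eq:growth}
\frac{W'}{\eta}\leq\mu W+\sum_{i:\,\nu_i'>0}\nu_i'h_i\ln\frac{x_i'}\mu .
\end{equation}
\end{corollary}
\begin{proof}
All functions involved are Lipschitz. Fix $\tau\in(0,\tau_*)$ at which they are all differentiable.
Then $f=F'$ is a $\nu'$-flow, and $y_i=\sum_ja_{ij}f_{ij}$ equals $x_i'$. If $y_i>0$, put
$q_{ij}=a_{ij}f_{ij}/y_i$. If $y_i=0$, put $q_{ij}=1$ on one steepest link at $i$, and $q_{ij}=0$ on
the others.

By (iii), every link with $q_{ij}>0$ has $s_{ij}(\tau)=w_i(\tau)\geq0$. In particular
$h_i\geq h_j$. Moreover the nonnegative function $w_i-s_{ij}$ vanishes at $\tau$, so its derivative
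vanishes there too. Since $h_i'=\eta h_iy_i$, we obtain
\[
W=\sum_{(i,j)}\frac{q_{ij}}{a_{ij}}(h_i-h_j),\qquad
\frac{W'}\eta=\sum_{(i,j)}\frac{q_{ij}}{a_{ij}}(h_iy_i-h_jy_j).
\]
Thus $W'/\eta-\mu W$ is the left-hand side of the inequality in lemma \ref{lem:key}.
\end{proof}
We can now prove the main result.
\begin{theorem}
\label{th:steady}
In every network of section \ref{sec:model}, for every steady event sequence and every $\eta>1$,
the steepest link rule satisfies
\[
\liminf_{B\to\infty}\frac{T_B}{T_B^*}\;\geq\;1-\frac{\ln(eNK\eta)}{\eta}.
\]
For $0<\epsilon<1$ and $\eta=2\epsilon^{-1}\ln(eNK/\epsilon)$, this is at least $1-\epsilon$.
\end{theorem}
\begin{proof}
Let $g$ be the frequencies and $\lambda^*=\Lambda(g)$. Apply lemma \ref{lem:limit} to a sequence of
values of $B$ that realizes the lower limit. By (ii) and (\ref{eq:opt}), the lower limit equals
$\lambda^*t(\tau_*)$. For a constant $\lambda>0$, define
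\[
G=\sum_ig_ih_i,\qquad\Psi=\lambda W-G .
\]
We claim that, almost everywhere,
\begin{equation}
\label{eq:gap}
\Psi'\leq\eta\lambda t'\,\Psi .
\end{equation}
By (iv), $\nu'=t'g$. Where $t'>0$, take $\mu=\lambda t'$ in (\ref{eq:growth}) and use
$\ln z\leq z-1$:
\[
\frac{W'}\eta\leq\lambda t'W+t'\sum_ig_ih_i\Big(\frac{x_i'}{\lambda t'}-1\Big)
=t'\Psi+\frac{G'}{\eta\lambda}.
\]
Multiplying by $\eta\lambda$ gives (\ref{eq:gap}). Where $t'=0$, the sum in (\ref{eq:growth}) is
empty, and letting $\mu$ tend to $0$ gives $W'\leq0$. Since $G'\geq0$, (\ref{eq:gap}) holds there
as well.

The Lipschitz function $e^{-\eta\lambda t}\Psi$ is therefore nonincreasing. Choose
$\lambda=\lambda^*/(1-1/\eta)$. By lemma \ref{lem:dual}, $0\leq G\leq\lambda^*W$, so
$\lambda W/\eta\leq\Psi\leq\lambda W$. With (\ref{eq:ends}),
\[
e^{\eta\lambda t(\tau_*)}\geq\frac{\Psi(\tau_*)}{\Psi(0)}\geq\frac{W(\tau_*)}{\eta W(0)}
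\geq\frac{e^\eta}{NK\eta}.
\]
Taking logarithms,
\[
\lambda^*t(\tau_*)\geq\Big(1-\frac1\eta\Big)\Big(1-\frac{\ln(NK\eta)}\eta\Big)
\geq1-\frac{\ln(eNK\eta)}\eta .
\]
For the last statement put $L=\ln(eNK/\epsilon)$. Then
$\ln(eNK\eta)=L+\ln(2L)\leq2L=\epsilon\eta$.
\end{proof}
Inequality (\ref{eq:gap}) also explains why no routing table is needed. It holds for every
$\lambda>0$, and it shows that once $G/W\geq\lambda$, this remains true. So in the limit the ratio
$G/W$ never decreases. This ratio is the lower bound on $\Lambda(g)$ given by lemma
\ref{lem:dual}. By draining, the batteries perform an ascent on the dual linear program.

The same corollary gives a guarantee when the events have no frequencies, and may even be chosen
by an adversary.
\begin{theorem}
\label{th:arbitrary}
In every network of section \ref{sec:model}, let $\eta\geq\ln(4NK)$ and $\rho>2\eta\ln(4\eta N)$.
There is a $B_0$ such that, for all $B\geq B_0$ and every event sequence, the steepest link rule
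satisfies $T_B>T^*_{B/\rho}$.
\end{theorem}
\begin{proof}
Otherwise there are arbitrarily large $B$, and event sequences, with $\Lambda(n(T_B))\leq B/\rho$.
Lemma \ref{lem:limit} then gives a limit with $\Lambda(\nu(\tau_*))\leq1/\rho$.

Let $X=\sum_ix_i$, so that $X\leq N$. Take $\mu=X'/(4\eta N)$ in (\ref{eq:growth}). Since
$x_i'\leq X'$, we have almost everywhere
\begin{equation}
\label{eq:adv}
W'\leq\frac{X'}{4N}W+\eta\ln(4\eta N)\sum_i\nu_i'h_i .
\end{equation}
This also holds where $X'=0$, since both sides vanish there. Let $\tau_1$ be a point where $W$ takes
its maximum $W_1$. The heights are nondecreasing, so lemma \ref{lem:dual} gives
\[
\int_0^{\tau_1}\sum_i\nu_i'h_i\,d\tau\leq\sum_i\nu_i(\tau_1)h_i(\tau_1)
\leq\Lambda(\nu(\tau_1))W_1\leq\frac{W_1}\rho .
\]
By (\ref{eq:ends}) and the choice of $\eta$, $W(0)\leq W_1/4$. Integrating (\ref{eq:adv}) over
$[0,\tau_1]$ now gives
\[
\frac34W_1\leq\frac14W_1+\frac{\eta\ln(4\eta N)}\rho W_1<\frac34W_1,
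\]
a contradiction.
\end{proof}
With $\eta=\ln(4NK)$ we can take $\rho=O(\log^2(2NK))$. For comparison, the best factor in
centralized online routing and load balancing is $\Theta(\log N)$ \cite{AAFPW,ANR}. We do not know
whether our rule needs the second logarithm.
\begin{remark}
\label{rem:stale}
Theorems \ref{th:steady} and \ref{th:arbitrary} do not require exact readings of the levels. The
proof of lemma \ref{lem:limit} is unchanged if the readings have errors that tend to $0$ uniformly
as $B$ grows, and if each sensor spends $o(B)$ additional energy. It is therefore enough for a
sensor to announce its level, at bounded cost, once every $\lceil\sqrt B\rceil$ of its transmissions.
\end{remark}

The compactness argument above does not say how large $B$ has to be. We now obtain such a bound for
the randomized rule.
\begin{convention}
\label{conv:finite}
From here on, every sensor has a link to the sink, the events are independent with common
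distribution $g$, and the randomized rule is used. We fix $0<\epsilon<1/4$ and assume
\begin{equation}
\label{eq:params}
p\geq\frac{2N\ln(2N)}{\epsilon^2},\qquad\frac B{a_{\max}}\geq\frac{33\,p\,\eta NK^3}{\epsilon^2}.
\end{equation}
We let the process continue when levels exceed $1$, and we now set
\[
w_i=\Big(\sum_j(s_{ij}^+)^p\Big)^{1/p},\quad W=\sum_iw_i,\quad G=\sum_ig_ih_i,\quad
\lambda=\frac{\Lambda(g)}{1-\epsilon},\quad\Psi=\lambda W-G.
\]
\end{convention}
Lemma \ref{lem:dual} applies to these $w_i$'s, so
\begin{equation}
\label{eq:sandwich}
0\leq G\leq\lambda W\leq\Psi/\epsilon .
\end{equation}
\begin{lemma}[One message]
\label{lem:step}
From any state, the value $\tilde\Psi$ of $\Psi$ after the next message satisfies
\[
\mathbb E\,\tilde\Psi\leq\big(1+(1+2\epsilon)\eta\lambda/B\big)\Psi .
\]
\end{lemma}
\begin{proof}
Replacing each $a_{ij}$ by $a_{ij}/B$, we may assume that $B=1$. This changes neither the process
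nor $\Psi$. A tilde marks a value after the message; other values are taken before it. Put
$\theta=\eta a_{\max}$. By (\ref{eq:params}) and (\ref{eq:lambdalow}),
\begin{equation}
\label{eq:small}
\theta\leq\frac12,\qquad N^{1/p}-1\leq\frac{2\ln N}p\leq\frac{\epsilon^2}N,\qquad
33p\theta^2K^2\leq\frac{\epsilon^2\eta a_{\min}}N\leq\epsilon^2\eta\lambda .
\end{equation}
The link to the sink gives $w_i\geq h_i/a_{\max}>0$. Define
\[
r_{ij}=(s_{ij}^+/w_i)^{p-1},\qquad\beta_i=\sum_jr_{ij},\qquad q_{ij}=r_{ij}/\beta_i .
\]
Since $\sum_j(s_{ij}^+/w_i)^p=1$, we have $\sum_jr_{ij}s_{ij}=w_i$ and, by H\"older's inequality,
$1\leq\beta_i\leq N^{1/p}\leq2$.

\emph{The route.} By induction along the route, the sensors visited before $i$ were already higher
than $i$ when the message was generated. They have only risen since, and the other heights have not
changed. So no sensor is visited twice, and $i$ chooses $(i,j)$ with probability proportional to
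$r_{ij}/a_{ij}$. Let $f_{ij}$ be the probability that the message uses $(i,j)$, and let
$\xi_i\in[0,a_{\max}]$ be the increase of $x_i$, with $\xi_0=0$. Then $f$ is a $g$-flow,
$y_i=\sum_ja_{ij}f_{ij}$ equals $\mathbb E\,\xi_i$, and $a_{ij}f_{ij}=y_iq_{ij}$. The route has at most
$N$ senders, none higher than its source, so
\begin{equation}
\label{eq:route}
\sum_{(i,j)}f_{ij}h_i\leq NG .
\end{equation}

\emph{The error of linearization.} Let $\Delta_i=\tilde h_i-h_i=h_i(e^{\eta\xi_i}-1)$. Then
\begin{equation}
\label{eq:delta}
\eta h_i\xi_i\leq\Delta_i\leq\eta h_i\xi_i+\theta^2h_i\leq2\theta h_i .
\end{equation}
Fix $i$, and consider only the links $(i,j)$ whose slope is positive before or after the message.
The others contribute to neither $w_i$ nor $\tilde w_i$. For these links
$h_j\leq\tilde h_i\leq2h_i$. Hence $z_j=\tilde s_{ij}-s_{ij}=(\Delta_i-\Delta_j)/a_{ij}$ satisfies
$|z_j|\leq4\theta h_i/a_{\min}\leq4\theta Kw_i$, and $\|z\|_p\leq8\theta Kw_i$.

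Let $v$ be the vector of the $s_{ij}^+$'s. For $p\geq2$, the function
$\sigma\mapsto\|v+\sigma z\|_p^2$ has second derivative at most $2(p-1)\|z\|_p^2$, a standard
consequence of H\"older's inequality. Its derivative at $0$ is $2w_i\sum_jr_{ij}z_j$. As
$\tilde s_{ij}^+\leq|v_j+z_j|$, it follows that
\[
\tilde w_i^2\leq w_i^2+2w_i\sum_jr_{ij}z_j+(p-1)\|z\|_p^2 .
\]
Using $\tilde w_i\leq(\tilde w_i^2+w_i^2)/(2w_i)$, and then (\ref{eq:delta}),
\begin{align}
\tilde w_i&\leq w_i+\sum_jr_{ij}z_j+32p\theta^2K^2w_i\notag\\
&\leq w_i+\eta\sum_j\frac{r_{ij}}{a_{ij}}(h_i\xi_i-h_j\xi_j)+33p\theta^2K^2w_i .\label{eq:taylor}
\end{align}
The last step uses $\beta_i\theta^2h_i/a_{\min}\leq2\theta^2Kw_i\leq p\theta^2K^2w_i$.

\emph{The linear term.} Define $D_{ij}$ as in lemma \ref{lem:key}, with $\mu=\lambda$. Where
$q_{ij}>0$ we have $h_i\geq h_j$ and thus $D_{ij}\leq h_iy_i$. So
$q_{ij}D_{ij}/a_{ij}\leq f_{ij}h_i$ on every link. Lemma \ref{lem:key}, together with
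(\ref{eq:small}) and (\ref{eq:route}), gives
\begin{align*}
\sum_{(i,j)}\frac{r_{ij}}{a_{ij}}(h_iy_i-h_jy_j)
&=\lambda W+\sum_{(i,j)}\frac{q_{ij}}{a_{ij}}D_{ij}
+\sum_{(i,j)}(\beta_i-1)\frac{q_{ij}}{a_{ij}}D_{ij}\\
&\leq\lambda W+\sum_ig_ih_i\Big(\frac{y_i}\lambda-1\Big)+\epsilon^2G\\
&=\Psi+\frac1\lambda\sum_ig_ih_iy_i+\epsilon^2G .
\end{align*}
Sum (\ref{eq:taylor}) over $i$, take expectations and use (\ref{eq:small}). This yields
\[
\lambda\,\mathbb E\,\tilde W\leq\lambda W+\eta\lambda\Psi+\eta\sum_ig_ih_iy_i
+\epsilon^2\eta\lambda(G+\lambda W).
\]
By (\ref{eq:delta}), $\mathbb E\,\tilde G\geq G+\eta\sum_ig_ih_iy_i$. Subtracting, and using
$G+\lambda W\leq2\Psi/\epsilon$ from (\ref{eq:sandwich}), proves the lemma.
\end{proof}
\begin{theorem}
\label{th:finite}
Suppose that every sensor has a link to the sink and that the events are independent with common
distribution $g$. If $0<\epsilon<1/4$ and (\ref{eq:params}) holds, then the randomized rule
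satisfies
\[
T_B\geq\Big\lfloor(1-4\epsilon)\frac B{\Lambda(g)}\Big\rfloor
\]
with probability at least $1-(NK/\epsilon)e^{-\epsilon\eta}$.
\end{theorem}
\begin{proof}
Let $t$ be the integer on the right, and let $\Psi_t$ be the value of $\Psi$ after $t$ messages.
Initially only the links to the sink have positive slope, so $\Psi_0\leq\lambda N/a_{\min}$. We have
\[
(1+2\epsilon)\frac{\lambda t}B\leq\frac{(1+2\epsilon)(1-4\epsilon)}{1-\epsilon}\leq1-\epsilon,
\]
so lemma \ref{lem:step} gives $\mathbb E\,\Psi_t\leq e^{(1-\epsilon)\eta}\lambda N/a_{\min}$. If
$T_B<t$, then some level exceeds $1$ after $t$ messages. In that case
$\Psi_t\geq\epsilon\lambda e^\eta/a_{\max}$, by (\ref{eq:sandwich}) and lemma \ref{lem:dual}.
Markov's inequality completes the proof.
\end{proof}
For a failure probability $\zeta\in(0,1)$, take $\eta=\epsilon^{-1}\ln(NK/(\epsilon\zeta))$ and the
smallest $p$ allowed by (\ref{eq:params}). It then suffices that every battery can pay for
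\[
66\,\epsilon^{-5}N^2K^3\ln(2N)\ln\frac{NK}{\epsilon\zeta}
\]
transmissions over its most expensive link. The parameters can also be chosen without knowing $N$
or $K$. Take $\epsilon=B^{-1/6}$, $p=B^{1/3}\ln B$ and $\eta=B^{1/6}\ln^2B$. In any fixed network
covered by the theorem, (\ref{eq:params}) then holds for large $B$. The lifespan is at least
$(1-O(B^{-1/6}))B/\Lambda(g)$, with probability tending to $1$.

\begin{thebibliography}{99}
\bibitem{AAFPW} J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts, {\em On-line Routing of
Virtual Circuits with Applications to Load Balancing and Machine Scheduling}, Journal of the ACM
44(3), 1997.
\bibitem{ANR} Y. Azar, J. Naor and R. Rom, {\em The Competitiveness of On-line Assignments},
Journal of Algorithms 18(2), 1995.
\bibitem{CT} J.-H. Chang and L. Tassiulas, {\em Maximum Lifetime Routing in Wireless Sensor
Networks}, IEEE/ACM Transactions on Networking 12(4), 2004.
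\bibitem{Dai} J. G. Dai, {\em On Positive Harris Recurrence of Multiclass Queueing Networks: A
Unified Approach via Fluid Limit Models}, Annals of Applied Probability 5(1), 1995.
\bibitem{ENR} C. Efthymiou, S. Nikoletseas and J. Rolim, {\em Energy Balanced Data Propagation in
Wireless Sensor Networks}, Wireless Networks 12(6), 2006.
\bibitem{GB} E. Gafni and D. Bertsekas, {\em Distributed Algorithms for Generating Loop-Free Routes
in Networks with Frequently Changing Topology}, IEEE Transactions on Communications 29(1), 1981.
\bibitem{GK} N. Garg and J. K\"onemann, {\em Faster and Simpler Algorithms for Multicommodity Flow
and Other Fractional Packing Problems}, SIAM Journal on Computing 37(2), 2007.
\bibitem{GT} A. Goldberg and R. Tarjan, {\em A New Approach to the Maximum-Flow Problem}, Journal of
the ACM 35(4), 1988.
\bibitem{JLNR} A. Jarry, P. Leone, S. Nikoletseas and J. Rolim, {\em Optimal Data Gathering Paths and
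Energy Balance Mechanisms in Wireless Networks}, Ad Hoc Networks 9(6), pp.~1036--1048, 2011.
\bibitem{JLPR} A. Jarry, P. Leone, O. Powell and J. Rolim, {\em An Optimal Data Propagation Algorithm
for Maximizing the Lifespan of Sensor Networks}, in Proc. DCOSS, 2006.
\bibitem{LNR} P. Leone, S. Nikoletseas and J. Rolim, {\em An Adaptive Blind Algorithm for Energy
Balanced Data Propagation in Wireless Sensor Networks}, in Proc. DCOSS, 2005.
\bibitem{PLR} P. Leone, O. Powell and J. Rolim, {\em Energy Optimal Data Propagation in Wireless
Sensor Networks}, arXiv:cs/0508052, 2005. Journal version in Journal of Parallel and Distributed
Computing 67(3), pp.~302--317, 2007.
\bibitem{ML} R. Madan and S. Lall, {\em Distributed Algorithms for Maximum Lifetime Routing in
Wireless Sensor Networks}, IEEE Transactions on Wireless Communications 5(8), 2006.
\bibitem{Neely} M. J. Neely, {\em Energy Optimal Control for Time-Varying Wireless Networks}, IEEE
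Transactions on Information Theory 52(7), 2006.
\bibitem{SL} A. Sankar and Z. Liu, {\em Maximum Lifetime Routing in Wireless Ad-hoc Networks}, in
Proc. IEEE INFOCOM, 2004.
\bibitem{SS} C. Schurgers and M. Srivastava, {\em Energy Efficient Routing in Wireless Sensor
Networks}, in Proc. IEEE MILCOM, 2001.
\bibitem{Sto} I. Stojmenovi\'c, {\em Localized Network Layer Protocols in Wireless Sensor Networks
Based on Optimizing Cost over Progress Ratio}, IEEE Network 20(1), 2006.
\bibitem{TE} L. Tassiulas and A. Ephremides, {\em Stability Properties of Constrained Queueing
Systems and Scheduling Policies for Maximum Throughput in Multihop Radio Networks}, IEEE
Transactions on Automatic Control 37(12), 1992.
\end{thebibliography}

\appendix
\section{Pseudocode of the Algorithm}
Sensor $i$ calls one of the two forwarding procedures whenever it holds a message. The level
\texttt{x[i]} is read from its battery, and each transmission increases it.
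\begin{verbatim}
procedure score(i, j)
    if j is the sink then return 1 / c[i,j]
    return (1 - exp(-eta * (x[i] - x[j]))) / c[i,j]

procedure forwardSteepest(i)
    while no neighbour j has score(i, j) > 0 do
        spend the cost of the cheapest link of i
    send the message to a neighbour j of largest score(i, j)

procedure forwardRandomized(i)      // i has a link to the sink
    for each neighbour j do
        weight[j] := max(score(i, j), 0)^(p - 1) / c[i,j]
    send the message to j with probability weight[j] / sum(weight)
\end{verbatim}
\end{document}
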